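# The Spans of Aligned Nested Dataflow Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Nested Dataflow (ND) model of Dinh, Simhadri and Tang, finitely many *fire rules* describe the dependencies of a divide-and-conquer algorithm at every input size $n$. We ask which functions can be the span of such a program. We study *aligned* programs, which have a fixed recursive structure and whose arrows join calls at equal recursion depth. The ND programs for matrix multiplication, triangular solve, Cholesky factorization and LCS are of this kind.

The span of an aligned program is submultiplicative, and lower bounds on it can be certified in nondeterministic space $O(\log n)$. We prove that, up to a power of $n$, these are the only restrictions. A nondecreasing function $f$ has both properties, within constant factors, if and only if some aligned program has span $\Theta(n^cf)$ for some integer $c\ge0$. The factor $n^c$ is unnecessary when $f$ grows at a steady polynomial rate and is quick to certify. Thus $n\log^*n$ and $n^{\sqrt2}$ are spans, while $n/\log n$ is not.

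The span exponent of an aligned program always exists, and its possible values are exactly the nonnegative upper semicomputable reals. Our constructions use one recursive function and two fire types, as the LCS program does. For such programs, having linear span is $\Sigma^0_2$-complete. With one function and one fire type, the order of the span is computable.

## 1. Introduction

The *span* of a parallel computation is the length of the longest path in its DAG. In the nested parallel model it can be read off the spawn tree, by adding at each "$;$" and taking a maximum at each "$\parallel$". The ND model [1] adds a third construct, "$\leadsto$", which places a typed arrow between two tasks. When the tasks spawn, the fire rules of that type replace the arrow by arrows between their subtasks.

For example, the ND program for Longest Common Subsequence (LCS) makes four recursive calls, one for each quadrant of the table. It joins them by arrows of two types, horizontal and vertical, each with two rules. Unrolling it gives the $n\times n$ grid, whose span is $2n-1$.

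The fire construct has no composition law for span, and the spans in [1] are found one program at a time. Every answer obtained there from explicit fire rules is linear. One might therefore expect a master theorem that turns a set of fire rules into a bound $\Theta(n^a\log^bn)$. We show that the range of spans is far larger, and we describe it.

**Our Contributions:** All results concern aligned programs, defined in Section 2. A program is *simple* if it has one function and at most two fire types.

- **A law obeyed by every span.** The span satisfies $T_\infty(nm)=O(T_\infty(n)T_\infty(m))$, and lower bounds on it can be certified in logarithmic space (Lemma 1).

- **A converse up to constant factors.** Suppose a submultiplicative function grows at least like $n^\delta$ across every range of sizes, and can be certified in logarithmic space and time $n^{\delta-\epsilon}$. Then it is the order of the span of a simple program (Theorem 2). For nondecreasing functions, taken up to a power of $n$, this gives an exact characterization (Theorem 3).

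- **All span exponents.** The exponents are exactly the nonnegative reals that can be computably approximated from above. Measured against the work of a simple program, every such number in $[0,1]$ occurs (Theorem 9). For one-function programs with geometric task sizes, the exponent determines the parallelizability used by space-bounded schedulers (Corollary 11).

- **The boundary of automatic analysis.** With one function and one fire type there is a master theorem (Theorem 12). With two types, no algorithm can distinguish polylogarithmic span from span $\Omega(T_1^{1-\epsilon})$, where $T_1$ is the work (Theorem 10).

Simulating one Turing machine by fire rules is not enough to prescribe a span. A path may begin and end anywhere, so it can avoid the machine or include only a corrupted piece of it. We therefore start a new machine at every branching of the path. Every long path then encloses an intact machine that limits its length.

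## 2. Aligned Nested Dataflow Programs

An *aligned program*, or just *program*, has finitely many functions, one of which is the root, and finitely many fire types.

- A function $X$ has a nonempty list of calls $X_1,\dots,X_{r(X)}$, each to a function. It also has a set of *base arrows* $(i,T,j)$, where $i<j$ and $T$ is a type.
- A type $T$ has a finite set of *rules* $(i,T',j)$. Such a rule places an arrow of type $T'$ from call $i$ of the source to call $j$ of the sink.

**DAG Rewriting.** The DAG $G_0$ is one vertex, labeled by the root. To obtain $G_{k+1}$ from $G_k$:

1. Replace each vertex $u$ labeled $X$ by vertices $u1,\dots,ur(X)$, labeled by the calls of $X$.
2. For each base arrow $(i,T,j)$ of $X$, add an arrow of type $T$ from $ui$ to $uj$.
3. Replace each old arrow of type $T$ from $u$ to $v$ by arrows of type $T'$ from $ui$ to $vj$, one for each rule $(i,T',j)$ of $T$ for which both vertices exist.

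Arrows increase the lexicographic order of pedigrees, so $G_k$ is acyclic. It is the algorithm DAG for input size $n=2^k$, and its vertices are unit-cost strands. The work $W(k)$ is its number of vertices. The span $S(k)$ is the largest number of vertices on a path. From now on we write functions in terms of $k$. Logarithms are to base 2.

For LCS, number the quadrants in row-major order. The base arrows are $(1,H,2)$, $(3,H,4)$, $(1,V,3)$ and $(2,V,4)$, and the rules are
$$H=\{(2,H,1),(4,H,3)\},\qquad V=\{(3,V,1),(4,V,2)\}.$$

This is the rewriting system of [1], advanced by one whole level of recursion at a time. Auxiliary constructs that only connect parts of a function body, such as $HV$ and $VH$ in [1], become base arrows and are not counted as types. Serial composition is the type $T$ having all rules $(i,T,j)$. Conversely, any list of base arrows can be written in the syntax of [1]. Nest the calls as $((X_1\leadsto X_2)\leadsto X_3)\cdots$, and let each construct list the base arrows into its right operand.

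We do not treat data-dependent spawn trees, or rules that descend different numbers of recursion levels at their two ends.

**Terminology.** A function $f:\mathbb N\to[1,\infty)$ is *submultiplicative* if $f(k+l)\le Cf(k)f(l)$ for some constant $C$ and all $k,l$.

A function $h:\mathbb N\to[0,\infty)$ is *certifiable* if some nondeterministic Turing machine, given integers $k,y$ in unary, uses linear space and accepts exactly when $y\le h(k)$. It is certifiable *in time $\tau$* if every such pair has an accepting run of $O(\tau(k))$ steps. In our uses $h(k)=O(k)$, so the space is $O(\log n)$.

A real number is *upper semicomputable* if the rationals above it are recursively enumerable. Lower semicomputability is defined symmetrically.

**Work-Span Analysis.** Two properties hold whatever the fire rules are.

**Lemma 1.** *For every program, $S$ is submultiplicative, and $\log S$ is certifiable in time $S(k)(k+1)^{O(1)}$.*

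*Proof.* Let $S_Y$ be the span when $Y$ is the root. Group the vertices of $G_{k+l}$ by their ancestors in $G_k$. The group of an ancestor labeled $Y$ induces the depth-$l$ DAG of $Y$. Every arrow between two groups descends from an arrow of $G_k$. The groups visited by a path therefore form a path of $G_k$, and
$$S(k+l)\le S(k)\max_Y S_Y(l),$$
where $Y$ ranges over the functions reachable from the root.

Let $r=\max_X r(X)$, and let $d$ be the number of functions. The inequality gives $S(l+e)\le r^eS(l)$. A reachable $Y$ occurs at some depth $e\le d$, so $S_Y(l)\le S(e+l)\le r^dS(l)$. Thus $C=r^d$ works.

To certify $y\le\log S(k)$, guess a path of $2^y$ vertices, storing only a counter and two consecutive pedigrees. Check each arrow by guessing the base arrow and the rules that produced it. ∎

By Fekete's lemma, applied to $\log(CS(k))$, the *span exponent* exists:
$$\sigma=\lim_{k\to\infty}\frac{\log S(k)}k=\inf_{k\ge1}\frac{\log (CS(k))}k.\tag{1}$$
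In particular $S(k)\ge n^\sigma/C$, so no program has span $\Theta(n/\log n)$.

## 3. Programs with a Prescribed Span

The main results of this section are two converses to Lemma 1.

**Theorem 2.** *Let $f$ be submultiplicative. Suppose that, for some $\delta>\delta'>0$ and some $C$,*

1. *$f(k+l)\ge 2^{\delta l}f(k)/C$ for all $k,l$, and*
2. *$\log f$ is certifiable in time $2^{\delta'k}$.*

*Then some simple program has span $\Theta(f(k))$.*

**Theorem 3.** *For a nondecreasing $f:\mathbb N\to[1,\infty)$, the following are equivalent.*

1. *For some integer $c\ge0$, some program has span $\Theta(2^{ck}f(k))$.*
2. *For every large enough integer $c$, some simple program has span $\Theta(2^{ck}f(k))$.*
3. *$f=\Theta(\tilde f)$ for some submultiplicative $\tilde f$ such that $\log\tilde f$ is certifiable.*

Theorem 2 applies, for instance, to $n\log^*n$, $n\sqrt{\log n}$, $n2^{\sqrt{\log n}}$ and $n^{\sqrt2}$. Its time bound is nearly necessary when $f$ is $n^\delta$ times a nondecreasing factor $n^{o(1)}$. In that case time $n^{\delta-\epsilon}$ suffices, while Lemma 1 requires time $n^{\delta+o(1)}$ for some function of the same order as $f$. We do not close this gap, and we do not classify spans of size $n^{o(1)}$ up to constant factors.

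The proof has three parts. We turn longest paths into a string rewriting problem, we let small machines control the growth of the string, and we build the machines.

**Paths as Words.** Consider a program with one function and $r$ calls. Its *rule graph* has vertices $1,\dots,r$. A rule $(i,T',j)$ of type $T$ is an edge from $i$ to $j$ that *reads* $T$ and *writes* $T'$. A base arrow $(i,T',j)$ is an edge that reads nothing and writes $T'$.

Let $P_k$ be the set of words spelled by the types along paths of $G_k$. It is closed under taking factors (contiguous subwords), and $P_0$ contains only the empty word.

**Lemma 4.** *$P_{k+1}$ is the set of words written by those walks in the rule graph that read a word of $P_k$.*

*Proof.* Along a path of $G_{k+1}$, the last digits of the pedigrees trace a walk in the rule graph. The parent vertex stays fixed at a base arrow and crosses an arrow of $G_k$ at a rule. So the walk reads a word of $P_k$.

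Conversely, take a path of $G_k$ and a walk that reads its word. Follow both, advancing along the path whenever the walk reads a symbol. This gives a walk in $G_{k+1}$, which is a path because $G_{k+1}$ is acyclic. ∎

A *sweep system* has a finite alphabet $\Gamma$, a finite set $Q$ of states, and finitely many transitions $(q,c,w,q')$. Here $c$ is a letter and $w$ is a nonempty word.

A *sweep* of a word chooses any nonempty factor $c_1\cdots c_m$ and any transitions $(q_{i-1},c_i,w_i,q_i)$. Its result is $w_1\cdots w_m$, and the rest of the word is discarded. The states $q_0$ and $q_m$ are unrestricted. The letters of $w_i$ are the *children* of $c_i$.

A *derivation* is a sequence of sweeps. Let $L_c(k)$ be the greatest length of a word derived from the letter $c$ in $k$ sweeps, or 0 if there is none. Put $L(k)=\max_cL_c(k)$. Within any derivation, the descendants of one letter themselves form a derivation for as long as they exist.

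**Lemma 5 (Embedding).** *Given a sweep system and a letter $\star$, one can construct a simple program such that, for $k\ge1$,*
$$L_\star(k-1)\le S(k)=O\Big(\sum_{t<k}L(t)\Big).$$
*The program has at most $|Q|+\ell+1+\ell\sum|w|$ calls, where $\ell=2\lceil\log|\Gamma|\rceil+3$ and the sum is over transitions.*

*Proof.* The types are 0 and 1. Give each letter a distinct codeword of length $\ell$ and of the form $110\,b_10\,b_20\cdots b_m0$. A codeword ends in 0 and contains 11 only at its start. Hence distinct occurrences of codewords in any binary word are disjoint.

Start the rule graph with vertex set $Q$. For each transition $(q,c,w,q')$, add a *gadget*: a path from $q$ to $q'$ with $\ell|w|$ edges and fresh interior vertices, which writes the code of $w$. Its first $\ell$ edges are rules that read the code of $c$, and its other edges are base arrows. Also add a separate path of $\ell$ base arrows that writes the code of $\star$. No base arrow leaves $Q$, so the base arrows form an acyclic graph. Number the vertices so that base arrows go upward. This defines the program.

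The code of $\star$ lies in $P_1$. If the code of $x$ lies in $P_k$ and $x$ sweeps to $y$, then the code of $y$ lies in $P_{k+1}$ by Lemma 4. This proves the lower bound.

For the upper bound, take $z_k\in P_k$. Lemma 4 gives words $z_0,\dots,z_k$, with $z_0$ empty, and walks $\pi_j$ that read $z_{j-1}$ and write $z_j$. Each $\pi_j$ consists of a possibly empty run of complete gadgets and at most $\nu=2\ell\max|w|$ other edges. The complete gadgets read consecutive codewords of $z_{j-1}$. They write consecutive codewords of $z_j$, which we regard as children of those read.

Call any other occurrence of a codeword in $z_j$ an *orphan*. Orphans are disjoint from the output of the complete gadgets, so $z_j$ has at most $\nu$ of them. The descendants of an orphan are consecutive in each later word, and those read by complete gadgets form a factor. They therefore form a derivation from one letter. So an orphan of $z_j$ has at most $L(k-j)$ descendants in $z_k$. Every codeword in $z_k$ is an orphan or descends from one, and hence
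$$|z_k|\le\nu+\ell\nu\sum_{j=1}^kL(k-j).\qquad∎$$

**Monitors.** Fix integers $1\le a\le b$. A *monitor* is a sweep system with a nonempty initial word $I$. Its states are split into parts $Q_a,\dots,Q_b$, with no transitions between parts, and each $Q_\gamma$ has a *rest state* $q_\gamma$.

A sweep that uses $Q_\gamma$ has *control* $\gamma$. It is *clean* if it reads the whole word, starting and ending in $q_\gamma$. The monitor *survives* $\gamma_1,\dots,\gamma_t$ if there is a derivation from $I$ by clean sweeps with these controls.

Let $B(t)$ be the largest sum of a survived sequence of length at most $t$. Write $L^{\rm mon}$ for the monitor's own function $L$, which accounts for all sweeps, clean or not.

For an integer $R\ge2$, the *$R$-host* of the monitor is obtained by adding a letter $\star$ and the transitions
$$\big(q_\gamma,\ \star,\ \star(I\star)^{R^\gamma-1},\ q_\gamma\big),\qquad a\le\gamma\le b.$$
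Thus a star splits into $R^\gamma$ stars, with a fresh monitor in each new gap.

**Lemma 6 (Hosting).** *In the $R$-host,*
$$L(k)=O\Big(\sum_{i=0}^kR^{B(i)}L^{\rm mon}(k-i)\Big).$$
*If the monitor survives every suffix of $\gamma_1,\dots,\gamma_k$, then $L_\star(k)\ge R^{\gamma_1+\dots+\gamma_k}$.*

*Proof.* For the lower bound, sweep the whole word with controls $\gamma_1,\dots,\gamma_k$. Each copy of $I$ written in sweep $j$ follows a derivation that survives $\gamma_{j+1},\dots,\gamma_k$.

For the upper bound, the term $i=0$ covers derivations from letters other than $\star$. So consider a derivation $x_0=\star,x_1,\dots,x_k$, and let $\gamma_m$ be the control of the sweep that writes $x_m$. We claim that $x_i$ has at most $R^{b+B(i)}$ stars.

Suppose that it has at least two. Let $j<i$ be the last index at which all stars of $x_i$ have a single ancestor. Ancestors of stars are stars. Hence two stars of $x_i$ descend from different star children of that ancestor. Let $u_m$ and $v_m$ be their ancestors in $x_m$, from left to right, for $j<m\le i$.

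Consider the copy of $I$ just after $u_{j+1}$. We show by induction that its descendants in $x_m$ form a factor $I_m$ flanked by two stars, and that $\star I_m\star$ lies between $u_m$ and $v_m$ inclusive. This holds for $m=j+1$. If $m<i$, the next sweep reads $u_m$ and $v_m$, so it reads all of $\star I_m\star$. The word that replaces a star begins and ends with a star, which gives the induction step.

Stars are read only by loops at rest states, so each of these sweeps is clean on $I_m$. The monitor therefore survives $\gamma_{j+2},\dots,\gamma_i$. It follows that $x_i$ has at most $R^{\gamma_{j+1}+\dots+\gamma_i}\le R^{b+B(i)}$ stars, as claimed.

Every other letter of $x_k$ belongs to, or descends from, a copy of $I$ written in some sweep $i$. That sweep writes fewer copies than stars, and each copy has at most $|I|\,L^{\rm mon}(k-i)$ descendants in $x_k$. Summing over $i$ completes the proof. ∎

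**A Monitor That Counts.** We want a monitor that compares the sum of its first $t$ controls with a given value $g(t)$. To obtain the span within a constant factor, it must reject an excess at once. It has no time to compute $g(t)$ when that value is needed, so it computes the values in advance, in batches.

**Lemma 7.** *Let $g:\mathbb N\to\mathbb N$ satisfy $g(0)=0$ and $a\le g(t+1)-g(t)\le b$. Suppose $g$ is certifiable in time $\kappa^t$, where $1<\kappa<K$ and $K$ is an integer. For every integer $c_0\ge0$ there is a monitor with $L^{\rm mon}(t)=O(K^t)$ that survives $\gamma_1,\dots,\gamma_t$ if and only if*
$$\gamma_1+\dots+\gamma_i\le g(i)+c_0\quad\text{for all }i\le t.\tag{2}$$

*Proof.* **Phases.** Choose a rational $\eta>0$ with $\kappa^{(1+\eta)^2}<K$. Define
$$s_{p+1}=\lceil(1+\eta)s_p\rceil,\qquad t_0=0,\qquad t_{p+1}=t_p+s_p.$$
Then $t_{p+2}/t_p\to(1+\eta)^2$. Also $t_{p+2}=O(s_p)$, with a constant depending only on $\eta$. Choose $s_0\ge2$ so large that $bt_{p+1}<2^{s_p}$ for all $p$. Phase $p$ consists of sweeps $t_p+1,\dots,t_{p+1}$.

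The monitor will guess integers $e_1,e_2,\dots$ in $[a,b]$ whose partial sums satisfy $E(t)\le g(t)$. A *script* for phase $p$ is a word of $s_p$ letters whose $i$-th letter carries $e_{t_p+i}$. Two further tracks hold $t_{p+1}$ and $E(t_{p+1})$ in binary. The first and last letters are flagged. The script for phase 0 is fixed and has $E=g$.

Let $N$ be a nondeterministic machine with one tape and a write-only output, printing at most one letter per step. Given a script for phase $p$, it guesses $e_t$ for $t_{p+1}<t\le t_{p+2}$ and certifies $E(t)\le g(t)$ for each such $t$. It then prints the script for phase $p+1$, accepts, and idles.

This takes space $O(s_p)$. After enlarging the tape alphabet, we may assume that $N$ stays within its $s_p$ input cells. If $E=g$ so far, some accepting run preserves this equality and takes $\mathrm{poly}(t_{p+2})\,\kappa^{t_{p+2}}$ steps. By the choice of $\eta$, this is less than $AK^{t_p}$ for some integer $A$ and all $p$.

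**The word.** The word $I$ consists of a left bracket, the script for phase 0, $c_0$ *tokens*, $A$ *spares*, and a right bracket. Later words also contain *history letters* and inert blanks.

A rest state can be left only by reading the left bracket, and entered only by reading the right bracket. A clean sweep can thus make a finite guess at the start and return to rest only if all its checks succeed.

Each sweep guesses the leftmost script letter $x$. On reaching that letter, it checks the guess and replaces the letter by a blank. It also performs three finite-state tasks together, each of which ignores the letters of the others.

1. *Tokens.* Let $x$ carry $e$, and let the control be $\gamma$. If $e\ge\gamma$, write $e-\gamma$ tokens after the left bracket. Otherwise blank out $\gamma-e$ tokens, and fail if there are too few.
2. *Spares.* Replace each spare by $K$ spares. If $x$ is flagged first, each spare also emits one history letter. Phase $p$ therefore has $AK^{t_p}$ history letters.
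3. *Simulation.* From left to right, the history letters stand for times $\tau=0,\dots,AK^{t_p}-1$ in a run of $N$. The $i$-th sweep of the phase verifies the entire history of tape cell $i$, as described next.

The *content* of a cell is its symbol, together with the state and a legal next move if the head is there. In sweep $i$ of the phase, history letter $\tau$ receives a guessed triple: the contents of cells $i-1,i,i+1$ at time $\tau$. The sweep makes these checks.

- If $x$ is first, the first entry is a border symbol. Otherwise the first two entries equal the last two entries of the triple being replaced. If $x$ is last, the last entry is a border symbol.
- At time 0, cell $i$ holds $x$. It holds the head, in the initial state, exactly when $x$ is first.
- The content of cell $i$ at time $\tau+1$ follows from the triple at time $\tau$.
- At the final time, cell $i$ does not hold a head in a nonaccepting state.

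Each check involves only $x$ and at most two successive history letters, so finitely many states suffice. A history letter also remembers the output, if any, of a move that has appeared in its middle entry. When $x$ is last, the sweep replaces each history letter by that output, or by a blank if there is none.

**Correctness.** By induction on $\tau$, the guesses that pass a whole phase are exactly the accepting runs of $N$ on the current script that fit in the allotted time. At the end of the phase the old script is gone, and the next one appears in its correct order. The simulation in an unfinished phase has no effect on the tokens.

Hence, after $i$ clean sweeps, $E(i)\le g(i)$ and the number of tokens is
$$c_0+E(i)-(\gamma_1+\dots+\gamma_i).$$
This is nonnegative, so survival implies (2). Conversely, if (2) holds, the runs with $E=g$ pass every check.

**Growth.** In every transition, only the left bracket and the spares have more than one child. No other letter produces either of them. After $t$ arbitrary sweeps, a left bracket has at most $1+bt$ descendants and a spare has at most $2K^t$. Thus $L^{\rm mon}(t)=O(K^t)$. ∎

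**Lemma 8.** *In Lemma 7, suppose also that $g(j+t)\le g(j)+g(t)+c_0$ for all $j,t$. If $R^a>K$, then in the $R$-host both $L(k)$ and $L_\star(k)$ are $\Theta(R^{g(k)})$.*

*Proof.* We have $B(i)\le g(i)+c_0\le g(k)-a(k-i)+c_0$ for $i\le k$. Lemma 6 gives
$$L(k)=O\Big(R^{g(k)}\sum_{t\ge0}(K/R^a)^t\Big)=O(R^{g(k)}).$$
Now take $\gamma_i=g(i)-g(i-1)$. The suffix after position $j$ has partial sums $g(j+t)-g(j)\le g(t)+c_0$, so the monitor survives it. Hence $L_\star(k)\ge R^{g(k)}$. ∎

**Proof of Theorem 2.** Let $C\ge1$ serve in both inequalities on $f$. Choose an integer $D$ with $(\delta-\delta')D>\log C+2$, and put
$$g(t)=\lfloor\log f(Dt)\rfloor-\lfloor\log f(0)\rfloor.$$
The increments of $g$ are at most $\log(Cf(D))+1$. They exceed $\delta D-\log C-1$, which exceeds $\delta'D+1$. Let $a$ and $b$ be the least and greatest increments.

The function $g$ is subadditive up to a constant. It is certifiable in time $\kappa^t$ with $\kappa=2^{\delta'D}$. For $K=\lfloor\kappa\rfloor+1$ we have $K\le2\kappa<2^a$. Lemma 8 with $R=2$ gives a sweep system in which $L(t)$ and $L_\star(t)$ are $\Theta(f(Dt))$.

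We slow this system down by a factor of $D$. Give each letter a counter in $\{0,\dots,D-1\}$. A new isolated state has loops that increment counters below $D-1$. The old transitions read letters with counter $D-1$ and write letters with counter 0.

In a derivation from one letter, all letters of a word have the same counter. So $k$ sweeps include $\lfloor k/D\rfloor$ or $\lceil k/D\rceil$ old sweeps, and the others only advance counters and pass to factors. The ratio $f(k+1)/f(k)$ is bounded above and below by positive constants. The new system therefore has $L(k)=O(f(k))$ and $L_{(\star,0)}(k)=\Omega(f(k))$.

Finally, hypothesis 1 gives $\sum_{t<k}f(t)=O(f(k))$. Lemma 5 now yields the program. ∎

**Proof of Theorem 3.** Statement 2 implies statement 1. Given statement 1, put $\tilde f(k)=2^{m-ck}S(k)$, where the integer $m$ is large enough that $\tilde f\ge1$. Lemma 1 gives statement 3.

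Assume statement 3. Submultiplicativity gives $\log\tilde f(k)=O(k)$. A shortest accepting run repeats no configuration, so $\log\tilde f$ is certifiable in time $2^{c'k}$ for some $c'>0$. Since $f$ is nondecreasing, $\tilde f(k+l)=\Omega(\tilde f(k))$ uniformly in $k$ and $l$. For every integer $c>c'$, Theorem 2 applies to $2^{ck}\tilde f(k)$ with $\delta=c$ and $\delta'=c'$. ∎

## 4. Consequences for Span Analysis and Schedulers

**Span Exponents.** A one-function program with $r\ge2$ calls has work $r^k$. Its span is $W(k)^{\theta+o(1)}$, where $\theta=\sigma/\log r$.

**Theorem 9.** *The span exponents $\sigma$ of programs are exactly the upper semicomputable reals in $[0,\infty)$. The values $\theta$ of one-function programs are exactly the upper semicomputable reals in $[0,1]$. Simple programs attain all these values.*

*Proof.* By (1), a rational $q$ exceeds $\sigma$ exactly when $CS(k)<2^{qk}$ for some $k\ge1$. Hence $\sigma$ and $\theta$ are upper semicomputable. The programs $X=X\parallel X$ and $X=X;X$ give $\sigma=\theta=0$ and $\theta=1$, respectively.

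Let $\xi>0$ be upper semicomputable, and let $b\ge\xi$ be an integer. Run a machine that lists, in binary, the dyadic rationals above $\xi$. Let $x_i$ be the least of $b$ and the numbers listed within $i$ steps. Then $x_i$ is nonincreasing and tends to $\xi$. The sum $h(t)=x_1+\dots+x_t$ is subadditive, and $h(t)/t\to\xi$. It is computable in polynomial time and linear space. Theorem 2, with $f=2^h$ and $\delta=\xi$, gives $\sigma=\xi$.

Given an upper semicomputable $\theta\in(0,1)$, choose $b$ so that $\xi=(b+1)\theta$ lies in $[1,b]$. Then $g=\lfloor h\rfloor$ satisfies Lemma 8 with $a=c_0=1$, $K=2$ and any $R\ge3$. Lemma 5 gives span $\Theta(R^{g(k)})$. The monitor does not depend on $R$, so the program has $O(R^b)$ calls. For large $R$, add isolated calls until there are exactly $R^{b+1}$. By Lemma 4 this leaves the span unchanged, and $\log S(k)/\log W(k)\to\theta$. ∎

**Automatic Analysis.** By (1), every true strict bound $\sigma<q$ is witnessed by one finite unrolling of the program. Bounds such as $O(n)$ behave differently.

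**Theorem 10.** *For simple programs:*

1. *Having span $O(n)$ is $\Sigma^0_2$-complete. Hardness holds even when the span is promised to be $\Omega(n)$ and $O(n\log n)$.*
2. *For each fixed $\epsilon\in(0,1)$, no algorithm distinguishes span $O(\log^3n)$ from span $\Omega(W^{1-\epsilon})$.*

*Proof.* (1) The property reads $\exists C\,\forall k\;S(k)\le C2^k$, so it is in $\Sigma^0_2$. It is $\Sigma^0_2$-complete to decide whether a Turing machine $Z$ prints only finitely often [14].

Let $h(k)$ count the $i$ with $2^i\le k$ such that $Z$ prints at step $i$. Then $h(k+l)\le h(\max(k,l))+1$, and $h(k)\le\log k+1$ for $k\ge1$. Apply Theorem 2 to $f(k)=2^{k+h(k)}$, with $C=2$, $\delta=1$ and $\delta'=1/2$. The certifier has linear space and polynomial time bounds that are computable from $Z$. So the constant $A$ of Lemma 7, and with it the whole program, is computable from $Z$. The span is $O(n)$ exactly when $h$ is bounded.

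(2) Use a monitor with the single control 1. Its word is a bracketed configuration of $Z$. A clean sweep performs one step and adds a tape cell before the right bracket, and it fails if $Z$ has halted. Only the right bracket has more than one child, so $L^{\rm mon}(t)\le t+1$. Apply Lemmas 6 and 5.

If $Z$ halts, then $B$ is bounded, $L(k)=O(k^2)$ and $S(k)=O(k^3)$. Otherwise $S(k)\ge R^{k-1}$. The number of calls is $r\le c_ZR$, with $c_Z$ computable from $Z$. We may therefore choose $R$ so that $R\ge r^{1-\epsilon}$. ∎

Part 1 implies that no sound, recursively axiomatized proof system establishes every true linear span bound for simple programs.

**Parallelizability.** The running time bound for the space-bounded scheduler of [1] applies when the program's *parallelizability* $\alpha_{\max}$ exceeds the parallelism of the machine. This parameter compares two metrics, the effective cache complexity $\widehat Q_\alpha$ and the parallel cache complexity $Q^*$. We take $\alpha_{\max}$ to be the supremum of the $\alpha\ge0$ for which $\widehat Q_\alpha=O(Q^*)$, uniformly in the input size and the cache size $M$.

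Consider a one-function program with $r$ calls. Annotate each call of height $l$ with size $\beta^l$, where $1<\beta\le r$. Other nodes of the spawn tree inherit their annotations, as in [1]. Let $\beta^l\le M<\beta^{l+1}$ and $j=k-l\ge1$. The $M$-maximal tasks are then the vertices of $G_j$, and the definitions in [1] become
$$Q^*=\Theta(r^j\beta^l),\qquad
\left\lceil\frac{\widehat Q_\alpha}{\beta^{\alpha k}}\right\rceil=\max\left\{S(j)\left\lceil\beta^{l(1-\alpha)}\right\rceil,\ \left\lceil (r/\beta^\alpha)^j\beta^{l(1-\alpha)}\right\rceil\right\}.$$

**Corollary 11.** *For every one-function program annotated in this way,*
$$\alpha_{\max}=\min\left\{1,\ \frac{\log r-\sigma}{\log\beta}\right\}.$$
*With $\beta=r$, the parallelizabilities of simple programs are exactly the lower semicomputable reals in $[0,1]$.*

*Proof.* For $\alpha\le1$, the quantities inside both ceilings on the right are at least 1. So $\widehat Q_\alpha=O(Q^*)$ exactly when $S(j)=O((r/\beta^\alpha)^j)$. By (1), this holds if $\alpha\log\beta<\log r-\sigma$ and fails if $\alpha\log\beta>\log r-\sigma$. It always holds at $\alpha=0$. For $\alpha>1$, the bound $\widehat Q_\alpha=O(Q^*)$ fails with $j=1$ and $l\to\infty$, since the effective depth stays at least 1 while $Q^*/\beta^{\alpha k}\to0$.

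When $\beta=r$, the formula gives $1-\theta$, and Theorem 9 applies. ∎

Thus, up to the cap at 1, parallelizability is the work exponent minus the span exponent, both measured against task size. This is the *reasonable regularity* that [1] argues for its examples. For the programs of Corollary 11, it holds regardless of the fire rules.

## 5. Related Work and Comparison

**Nested Dataflow and Wavefront Algorithms.** The model, its rewriting semantics and its scheduler are due to Dinh, Simhadri and Tang [1], following the cache-oblivious wavefront technique [3]. Tang [2] gives further ND algorithms. Chowdhury et al. [4] and Blelloch and Gu [5] reduce the spans of recursive dynamic programs by other means. These works bound the spans of particular algorithms or families. We know of no earlier study of the set of spans that fire rules can produce. Describing the dependencies of recursive programs by finite transducers, the viewpoint behind Lemma 4, goes back at least to Feautrier [6].

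**Growth of Rewriting Systems.** Vitányi [7] proved that classifying the growth of context-dependent Lindenmayer systems is undecidable. That is the closest precedent for Theorem 10. Those systems rewrite an entire word, starting from a fixed one, and their growth need not be submultiplicative. In our setting every factor may be rewritten from any state, and the span is the maximum over all these choices. Lemmas 5 and 6 control this maximum within a constant factor.

**Tilings.** Hochman and Meyerovitch [8] proved that the entropies of multidimensional shifts of finite type are exactly the nonnegative upper semicomputable reals. Theorem 9 is an analogue for longest paths. We borrow their idea of using embedded machines to bound from above the density of a shared signal. Theorems 2 and 3 determine more than a growth rate, which is why our monitors must reject without delay.

Sweep systems resemble Goodman-Strauss's regular production systems [9]. The difficulty of forcing a computation without a fixed origin is familiar from the hyperbolic domino problem [10, 11]. Aubrun and Sablik [12] enforce effective constraints in the hyperbolic plane when one row is fixed. The tableau check in Lemma 7 is standard. So is the time-bounded approximation of a real in Theorem 9, which Kuželka [13] also uses to obtain a noncomputable growth rate for accepting-path counts.

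## Appendix A. Span Calculations for One Fire Type

The second fire type in our one-function constructions is necessary. Here serial composition counts as a type if it is used.

**Theorem 12.** *A program with one function and one fire type has span $\Theta(1)$, $\Theta(\log n)$, or $\Theta(n^{\log\lambda})$ for a rational $\lambda>1$. The case and the value of $\lambda$ are computable, and every rational $\lambda>1$ occurs.*

*Proof.* Let $\Phi(m)$ be the greatest length of a walk in the rule graph that uses at most $m$ rule edges. It is finite because the base arrows are acyclic. Put $m_k=S(k)-1$. Lemma 4 gives $m_0=0$ and $m_{k+1}=\Phi(m_k)$. Since $\Phi$ is nondecreasing, $m_k$ increases strictly until it becomes constant, if it ever does.

*Case 1: some base arrow lies on a cycle.* Let $\lambda>1$ be the largest ratio of edges to rule edges on a simple cycle. A walk decomposes into simple cycles and a simple path, so $\Phi(m)\le\lambda m+r$. Hence $S(k)=O(\lambda^k)$.

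Take a cycle attaining $\lambda$, with $p$ edges of which $q$ are rules. Its rule edges cut it into $q$ runs, with $p$ vertices in total. By averaging, some $m+1$ cyclically consecutive runs contain at least $(m+1)p/q$ vertices, counted with repetition. They form a walk with $m$ rule edges. Thus $S(k+1)\ge\lambda S(k)$, and $S(k)=\Theta(\lambda^k)$.

Every $p/q>1$ is obtained from the cycle $1\to2\to\dots\to p\to1$ by making its last $q$ edges rules and the others base arrows.

*Case 2: no base arrow lies on a cycle.* Each base arrow on a walk enters a new strongly connected component. So $\Phi(m)\le m+r$ and $S(k)=O(k)$.

If no walk contains both a base arrow and a vertex of a cycle, then $\Phi(m)\le\max(m,r)$, and $S$ is bounded.

Otherwise, a shortest such walk has fewer than $r$ edges and has a cycle vertex at one end. Extending it around the cycle gives $\Phi(m)\ge m+1$ for all $m\ge r$. So $S(k)=\Theta(k)$ if $m_k$ ever reaches $r$, and $S$ is bounded if it does not. It reaches $r$ by step $r$ or never, so the two cases can be told apart. ∎
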